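# How Far Are Neural Networks from Kernel Methods? Sharp Bounds for Linear Interpolation under Radon-Domain Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization with an $L_p$ norm in the Radon domain produces a kernel method when $p=2$ and a shallow neural network when $p=1$. Only the former is linear in the labels. We ask whether a linear interpolation rule, which may be tailored to the $M$ data sites, can approach the optimal regularization cost when $p<2$. For ReLU networks on the line, it attains the optimum. We prove that in every dimension $d\ge2$ the best linear rule loses, in the worst case, a factor of exact order $M^{1/p-1/2}$. This is the largest loss that the geometry of $L_p$ allows. In the plane it occurs for every well-spread set of sites, and cubic radial basis functions are optimal among linear rules on separated sites. In higher dimensions it occurs for random sites, up to a factor $\sqrt{\log M}$ when $p=1$. Every well-spread set loses at least a constant times $M^{(2/d)(1/p-1/2)}$, and Cartesian grids attain this exponent. It follows that Whitney's linear extension problem has a negative answer in these spaces. We also show that the multivariate ReLU penalty has no generalized-lasso form, even approximately.

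## 1 Introduction

Many learning methods can be described as the search for a function that fits the data at the least regularization cost. Unser [20] placed two of them in a single family. He takes an isotropic operator $\mathrm L$, composes it with the filtered Radon transform to obtain $\mathrm L_{\rm R}$, and penalizes $\|\mathrm L_{\rm R}f\|_p$. For $p=2$ the minimizer is an expansion in radial basis functions (RBFs). For $p=1$ it is a network with one hidden layer, and the Laplacian gives the ReLU networks of [13, 14]. Intermediate exponents have been studied from the computational [3], statistical [4], and function-space [8] points of view.

The minimum-cost interpolant depends linearly on the labels when $p=2$, and nonlinearly otherwise. In classical spline theory such nonlinearity is inessential. On the line, the piecewise-linear interpolant is an optimal ReLU network [16], and linear interpolants are optimal up to a constant for higher derivatives as well [5]. In several variables, the existence of near-optimal linear interpolants is Whitney's linear extension problem. It has a positive answer on arbitrary sets for $C^m$ [6] and for Sobolev norms with $p>d$ [7]. If the same held for Radon-domain norms, a kernel chosen without seeing the labels would solve the training problem of a neural network up to a constant factor.

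Linear methods are known to predict worse than networks on suitable function classes. This has been shown through Kolmogorov widths [1, 17], minimax risks [15], and sampling numbers [21]. These are the closest earlier results. They compare errors over a class, and do not determine how well a linear rule can solve the variational problem on given sites.

This paper determines that quantity. Let $\Lambda_p(X)$ be the smallest factor by which a linear interpolation rule on the sites $X$ can exceed the optimal cost. Our contributions are as follows.

1. **The exact order.** We prove that $\Lambda_p(X)\asymp M^{1/p-1/2}$ for every well-spread set of $M$ sites in the plane. For ReLU and fractional splines, this is also the worst case in every dimension $d\ge2$ (Theorem 1).
2. **The role of the sites in higher dimensions.** The exponent ranges between $\frac2d(\frac1p-\frac12)$, attained by grids, and $\frac1p-\frac12$, attained by random samples (Theorem 1).
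3. **The best kernel.** For the Laplacian and separated, well-spread planar sites, the RBF interpolant of [20] is optimal up to a constant among all linear rules, simultaneously for all $p\in[1,2]$ (Proposition 2).
4. **Limits on algorithms.** The same lower bounds apply to the Lipschitz constant of any nonlinear interpolation algorithm (Corollary 1). Trend filtering [19] has no multivariate counterpart that reproduces the network penalty (Theorem 2).

The lower bounds use trace duality with a kernel whose entries are uniformly small, an idea that goes back to Sobczyk [18]. The new step is the construction of that kernel. When $d\ge2$, the indicator of a site can be interpolated by a bump whose Radon transform vanishes in any prescribed direction. This removes the interaction between parallel hyperplanes, much as a null form does for waves [10].

Section 2 fixes the setting. Section 3 presents the main theorem and its consequences. The supporting estimates are proved in Section 4.

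## 2 Mathematical Preliminaries

### 2.1 Notations

Let $d\ge2$. The Radon domain is $Z=\mathbb R\times\mathbb S^{d-1}$, with points $z=(t,\xi)$ and pairing $\langle\cdot,\cdot\rangle$. We use $\hat g(\zeta)=\int g(x)e^{-i\zeta\cdot x}dx$. On $Z$, the Fourier transform acts on $t$ only.

Unless stated otherwise, $1\le p\le2$ and $q$ is the conjugate exponent. For $p=1$, the pair $(L_p,L_q)$ stands for bounded measures and $C_0$. A *design* is a set $X$ of $M$ distinct sites $x_m\in\mathbb R^d$. We write
$$\theta=\frac1p-\frac12=\frac12-\frac1q,\qquad N=M^{1/d}.$$
Implicit constants may depend on $d$, on $\mathrm L$, and on the class of designs, but not on $M$ or $p$. We always assume that $M$ is sufficiently large in terms of these data.

### 2.2 Operators and Native Spaces

Let $\mathrm L$ be spline-admissible in the sense of [20, Definitions 1 and 2], with real, even radial profile $\hat L$. Its null space $\mathcal P$ consists of the polynomials of degree at most $n_0$, with $n_0=-1$ if it is trivial.

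**Definition 1.** The operator $\mathrm L$ is *regular* if, for some $0\le\gamma_0\le n_0+1$ and $\gamma_1>1$:

1. $|\hat L(\omega)|\asymp|\omega|^{\gamma_0}$ for $|\omega|\le1$, and $|\hat L(\omega)|\gtrsim|\omega|^{\gamma_1}$ for $|\omega|\ge1$;
2. $\hat L$ is $C^2$ away from $0$, with $|\hat L^{(k)}(\omega)|\lesssim|\omega|^{-k}|\hat L(\omega)|$ for $k=1,2$.

Examples are $(1-\Delta)^{\gamma/2}$ and the fractional Laplacians $(-\Delta)^{\gamma/2}$, with $\gamma>1$. The ReLU case is $\mathrm L=-\Delta$.

We recall the following from [20, Theorems 6 and 7]. Let $\hat\kappa$ be a smooth even cutoff that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define $\nu_x\in L_2(Z)\cap C_0(Z)$ by
$$\hat\nu_x(\omega,\xi)=\frac1{\hat L(\omega)}\Big(e^{-i\omega\xi\cdot x}-\hat\kappa(\omega)\sum_{n=0}^{n_0}\frac{(-i\omega\xi\cdot x)^n}{n!}\Big).\tag{1}$$
The native space $\mathcal F_p$ consists of the functions $f=f_w+p_0$, where $f_w(x)=\langle w,\nu_x\rangle$, $w\in L_p(Z)$, and $p_0\in\mathcal P$. Then $\mathrm L_{\rm R}f$ is the even part of $w$, so that $\|\mathrm L_{\rm R}f\|_p\le\|w\|_p$. Up to a polynomial, $f_{\delta_z}$ is a single neuron.

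If $a\in\mathbb R^M$ is orthogonal to $\mathcal P|_X$, then
$$\sum_ma_mf(x_m)=\langle\mathrm L_{\rm R}f,\eta_a\rangle,\qquad\text{where }\eta_a=\sum_ma_m\nu_{x_m}.\tag{2}$$
We denote the space of these $\eta_a$ by $V_X$. Every $g\in C_c^\infty(\mathbb R^d)$ belongs to $\mathcal F_p$, with
$$\widehat{\mathrm L_{\rm R}g}(\omega,\xi)=\frac{|\omega|^{d-1}}{2(2\pi)^{d-1}}\,\hat L(\omega)\,\hat g(\omega\xi).\tag{3}$$
For $\mathrm L=(-\Delta)^{\gamma/2}$, Plancherel's theorem gives
$$\|\mathrm L_{\rm R}g\|_2\lesssim\|g\|_{H^s},\qquad s=\gamma+\tfrac{d-1}2.\tag{4}$$

### 2.3 Linear Schemes

The optimal cost of the labels $y\in\mathbb R^M$ is
$$\|y\|_{X,p}=\inf\{\|\mathrm L_{\rm R}f\|_p:\ f\in\mathcal F_p,\ f|_X=y\}.$$

**Definition 2.** A *linear scheme* is a linear map $T:\mathbb R^M\to\mathcal F_p$ with $(Ty)|_X=y$. Its norm $\|T\|_p$ is the least $K\le\infty$ such that $\|\mathrm L_{\rm R}Ty\|_p\le K\|y\|_{X,p}$ for all $y$. We set $\Lambda_p(X)=\inf_T\|T\|_p$.

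This covers interpolation with any kernel that does not depend on the labels. The kernel may depend arbitrarily on $X$ and $p$.

**Proposition 1.** The number $\Lambda_p(X)$ is the infimum of the norms of the projections of $L_q(Z)$ onto $V_X$.

*Proof.* Let $\|T\|_p<\infty$ and $w_m=\mathrm L_{\rm R}Te_m$. The operator $\mathrm Q\eta=\sum_m\langle w_m,\eta\rangle\nu_{x_m}$ has adjoint $w\mapsto\mathrm L_{\rm R}T(f_w|_X)$, so $\|\mathrm Q\|\le\|T\|_p$. Its range lies in $V_X$ because $\mathrm L_{\rm R}T$ annihilates $\mathcal P|_X$. It fixes $V_X$ by (2).

Conversely, let $\mathrm Q$ be a projection onto $V_X$. Given $y$, take any interpolant $f$ and put $w=\mathrm Q^*\mathrm L_{\rm R}f$. By (2), $w$ depends only on $y$, and does so linearly. Moreover, $\|w\|_p\le\|\mathrm Q\|\,\|y\|_{X,p}$ and $y-f_w|_X\in\mathcal P|_X$. Adding to $f_w$ a polynomial that depends linearly on $y$ gives a scheme of norm at most $\|\mathrm Q\|$. ∎

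Translating the sites by $b$ replaces $\eta_a$ by $\eta_a(t-\xi\cdot b,\xi)$, so it preserves $\Lambda_p$. For fractional Laplacians, dilating them by $h$ replaces $\eta_a$ by $h^{\gamma-1}\eta_a(t/h,\xi)$, and this also preserves $\Lambda_p$. We therefore normalize designs to have density of order one. For ReLU networks this is no restriction.

**Definition 3.** Let $0<\beta\le1$. A site is *isolated* if its distance from every other site is at least $\beta$. A design is *$\beta$-spread* if some ball of radius $N$ contains at least $\beta M$ isolated sites. It is *$\beta$-uniform* if all its sites are isolated and lie in such a ball.

## 3 The Cost of Linearity

### 3.1 Main Theorem

**Theorem 1.** Let $d\ge2$ and $1\le p\le2$, and let $\mathrm L$ be regular.

1. Every design satisfies $\Lambda_p(X)\le M^{\theta}$.
2. Every $\beta$-spread design satisfies $\Lambda_p(X)\gtrsim M^{2\theta/d}$. In particular, when $d=2$,
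$$\Lambda_p(X)\asymp M^{1/p-1/2}.$$
3. Let $X$ be $N$ times an i.i.d. sample from a fixed density that is bounded above and away from zero on some cube. With probability at least $1-e^{-cN}$,
$$\Lambda_p(X)\gtrsim M^\theta/\sqrt q\quad(p>1),\qquad\Lambda_1(X)\gtrsim\sqrt{M/\log M}.$$
4. Let $\mathrm L=(-\Delta)^{\gamma/2}$. Then $\sup_{|X|=M}\Lambda_p(X)\asymp M^\theta$, with constants that depend only on $\gamma$. The Cartesian grid $X=\{0,\dots,n\}^d$ satisfies $\Lambda_p(X)\lesssim M^{2\theta/d}(\log M)^{2d\theta}$.

The lower bounds in Items 2 and 3 remain true if the cost of $Ty$ is replaced by the least cost of a function that agrees with $Ty$ on $\Omega=\{x:\operatorname{dist}(x,\operatorname{conv}X)<d\}$.

*Proof.* Every $n$-dimensional subspace of $L_q$ is the range of a projection of norm at most $n^{|1/2-1/q|}$. This is due to Lewis [11] for $1<q<\infty$. The bound $\sqrt n$ holds in any Banach space by the Kadec–Snobar theorem [9]. Item 1 therefore follows from Proposition 1.

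Items 2 and 3, in their stronger form on $\Omega$, are proved in Sections 4.2 and 4.3. The bound for grids is proved in Section 4.4.

It remains to bound the supremum in Item 4 from below. Take a $1$-spread design in $\mathbb R^2$, for instance the $M$ points of $\mathbb Z^2$ nearest the origin, and view it in $\mathbb R^d$. Write the first two coordinates of $\xi$ as $h\xi_0$, with $h\ge0$ and $\xi_0\in\mathbb S^1$. Set
$$(UF)(t,\xi)=h^{\gamma-1}F(t/h,\xi_0).$$
This map is a multiple of an isometry from $L_q(\mathbb R\times\mathbb S^1)$ into $L_q(Z)$. By homogeneity, it carries the planar $V_X$ onto the $d$-dimensional one. If $\mathrm Q$ projects onto the latter, then $U^{-1}\mathrm QU$ projects onto the former with no larger norm. Proposition 1 and Item 2 with $d=2$ complete the proof. ∎

For $p=1$, the norm of a scheme that reproduces $\mathcal P$ is determined by single neurons. Consider any such scheme on well-spread planar sites. There is a ReLU neuron of unit cost whose labels are turned into a function that no network of cost less than $c\sqrt M$ represents, even on $\Omega$. In particular, the loss does not come from extrapolation far from the data.

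We do not know whether the logarithms in Items 3 and 4 are needed when $d\ge3$.

### 3.2 Connection with RBF Methods

For $\mathrm L=-\Delta$, the optimal interpolant for $p=2$ has the form
$$T_2y=p_0+\sum_ma_m\|\cdot-x_m\|^3$$
with $p_0$ affine [20]. It attains the bound of Item 1.

**Proposition 2.** If $\mathrm L=-\Delta$ and $X$ is $\beta$-uniform, then $\|T_2\|_p\lesssim M^\theta$. Hence $\|T_2\|_p\asymp\Lambda_p(X)$ when $d=2$.

*Proof.* Centre the ball at the origin. The functions $\eta_a=-\frac12\sum_ma_m|t-\xi\cdot x_m|$ in $V_X$ vanish for $|t|>N$. Apply (2) and (4) to a sum of disjoint bumps with heights $a_m$. This gives $\|a\|_2\lesssim\|\eta_a\|_2$.

Fix $z_0=(t_0,\xi_0)$ and average over the cell $\{|t-t_0|\le1,\ \|\xi-\xi_0\|\le1/N\}$. The mean of $\eta_a$ is $O(N^{(d-1)/2}\|\eta_a\|_2)$. The mean of $|t-\xi\cdot x_m|$ differs from its value at $z_0$ by $O(1)$ at the $O(N^{d-1})$ sites with $|t_0-\xi_0\cdot x_m|\le2$. At the other sites the difference is $O(1/N)$, because the sign is constant on the cell and the mean of $\xi$ is $(1-O(N^{-2}))\xi_0$. By Cauchy–Schwarz,
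$$\|\eta_a\|_\infty\lesssim N^{(d-1)/2}\|\eta_a\|_2,\qquad\text{and so}\qquad\|\eta_a\|_q\lesssim N^{(d-1)\theta}\|\eta_a\|_2.$$

For $y=f|_X$, optimality gives $\eta=\mathrm L_{\rm R}T_2y\in V_X$. By (2),
$$\|\eta\|_2^2=\langle\mathrm L_{\rm R}f,\eta\rangle\lesssim N^{(d-1)\theta}\|\mathrm L_{\rm R}f\|_p\|\eta\|_2.$$
Finally, $\|\eta\|_p\lesssim N^\theta\|\eta\|_2$ by Hölder's inequality. ∎

### 3.3 Consequences for Extension and Computation

The first consequence concerns nonlinear algorithms. The linearization argument is classical [12].

**Corollary 1.** Let $\mathcal A$ assign an interpolant to each $y$ in a nonempty open subset of $\mathbb R^M$. If $\|\mathrm L_{\rm R}\mathcal A(y)-\mathrm L_{\rm R}\mathcal A(y')\|_p\le K\|y-y'\|_{X,p}$ on that set, then $K\ge\Lambda_p(X)$.

*Proof.* By Rademacher's theorem and the separability of $L_q$, there is a point at which $y\mapsto\langle\mathrm L_{\rm R}\mathcal A(y),\eta\rangle$ is differentiable for every $\eta$. Its gradient $a(\eta)$ is linear in $\eta$ and satisfies $|a(\eta)\cdot y|\le K\|\eta\|_q\|y\|_{X,p}$. Thus $a(\eta)\perp\mathcal P|_X$, and taking $y=f_w|_X$ gives $\|\eta_{a(\eta)}\|_q\le K\|\eta\|_q$. By (2), $\eta\mapsto\eta_{a(\eta)}$ is a projection onto $V_X$. Apply Proposition 1. ∎

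**Corollary 2.** Let $\mathrm L=(-\Delta)^{\gamma/2}$. There is a countable compact set $X\subset\mathbb R^d$ such that, for every $p\in[1,2)$, no linear extension operator $\mathcal F_p|_X\to\mathcal F_p$ has finite norm.

*Proof.* Let $X$ consist of the origin and, for each large $n$, a grid of $n^d$ points with diameter $4^{-n}$ centred at $2^{-n}e_1$. Rescale the $n$th grid to unit spacing. Proposition 4 below does not require $X$ to be finite, and gives $\|T\|_p\gtrsim n^{2\theta}$ for every $n$. ∎

On the line, the ReLU cost $\|y\|_{X,1}$ equals $\|Ay\|_{\ell_1}$ for a second-difference matrix $A$. Training is then a generalized lasso, known as trend filtering [19]. In several variables no matrix comes close, whatever its number of rows.

**Theorem 2.** Let $\mathrm L$ be regular and $X$ be $\beta$-spread. If a matrix $A$ satisfies $\|Ay\|_{\ell_1}\le\|y\|_{X,1}\le K\|Ay\|_{\ell_1}$ for all $y$, then
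$$K\gtrsim M^{1/(2d)}/\sqrt{\log M}.$$

### 3.4 Sigmoids and Larger Exponents

The tanh and arctan networks of [20] use an antisymmetric variant of the framework, in which (1) and (3) are both multiplied by the unimodular factor $i\operatorname{sign}\omega$. Their profiles, $\sinh(\pi|\omega|)/\pi$ and $|\omega|e^{|\omega|}$, grow exponentially. Both are covered by the next result.

**Proposition 3.**

1. Relax Condition 2 of Definition 1 to $|\hat L^{(k)}|\lesssim\max(1,|\omega|^{-k})|\hat L|$, and allow either variant. Then Items 1 and 2 of Theorem 1 hold for $\beta$-uniform designs.
2. Let $\mathrm L=-\Delta$, $d=2$, and $2<p<\infty$. Then $\Lambda_p(X)\asymp M^{1/2-1/p}$ for $\beta$-spread designs, with constants that may depend on $p$.

Theorem 2 and Proposition 3 are proved in Section 4.5.

## 4 Supporting Mathematical Results

### 4.1 A Trace Identity

Put $r=n_0+d$. A *probe* centred at $\bar x$ is a real distribution $\lambda$ with three properties:

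- it is supported within a fixed distance $D$ of $\bar x$;
- it satisfies $|\hat\lambda|\lesssim1$;
- it annihilates the polynomials of degree at most $r$.

Define $\eta_\lambda$ by $\hat\eta_\lambda(\omega,\xi)=\hat\lambda(\omega\xi)/\hat L(\omega)$. For $\lambda=\sum a_m\delta_{x_m}$, this agrees with $\eta_a$.

In what follows, the centres $\bar x_j$ are $\beta$-separated and lie in the ball $\|x\|\le N$. We use the envelopes
$$u_j(z)=(1+|t-\xi\cdot\bar x_j|)^{-2},\qquad v(z)=(1+|t|/N)^{-2}.$$

**Lemma 1.** Let $\lambda_j$ be probes centred at $\bar x_j$, and let $\eta_j=\eta_{\lambda_j}$.

1. We have $|\eta_j|\lesssim u_j$, and $|\eta_j(z)-\eta_j(\tilde z)|\lesssim(N\|z-\tilde z\|)^\alpha$ for some $\alpha>0$.
2. We have $\|\sum_jb_j\eta_j\|_2\lesssim\|b\|_2$.
3. If $f\in\mathcal F_p$ vanishes near the support of $\lambda_j$, then $\langle\mathrm L_{\rm R}f,\eta_j\rangle=0$.

*Proof.* The function $E_j(\zeta)=e^{i\zeta\cdot\bar x_j}\hat\lambda_j(\zeta)$ is bounded and of exponential type $D$. Bernstein's inequality gives $|\partial^kE_j|\lesssim D^{|k|}$, uniformly in the multi-index $k$. Moreover, $E_j$ vanishes at the origin to order $r+1\ge\gamma_0+d$.

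(1) For $n\le2$, the $n$th derivative of $E_j(\omega\xi)/\hat L(\omega)$ in $\omega$ is $O(|\omega|^{d-n})$ near $0$ and $O(|\omega|^{-\gamma_1})$ at infinity. Two integrations by parts give $|\eta_j|\lesssim u_j$. Between $z$ and $\tilde z$, the Fourier integrand changes by at most a constant times
$$(1+|\omega|)^{-\gamma_1}\min\big(1,(1+|\omega|)N\|z-\tilde z\|\big).$$
This gives the Hölder bound for any $\alpha<\min(1,\gamma_1-1)$.

(2) Let $\mu_j$ be supported within distance $D$ of $\bar x_j$, with $|\hat\mu_j|\lesssim1$. Choose $\chi\in C_c^\infty$ with $|\hat\chi|\ge1$ on $[-1,1]^d$. The functions $\mu_j*(\chi e^{i\zeta_0\cdot x})$ have bounded $L_2$ norms and supports of bounded overlap. Hence, uniformly in $\zeta_0$,
$$\int_{\zeta_0+[-1,1]^d}\Big|\sum_jb_j\hat\mu_j\Big|^2d\zeta\lesssim\|b\|_2^2.\tag{5}$$
In polar coordinates,
$$\Big\|\sum_jb_j\eta_j\Big\|_2^2=\frac1\pi\int_{\mathbb R^d}\Big|\sum_jb_j\hat\lambda_j\Big|^2W\,d\zeta,\qquad W(\zeta)=\frac{\|\zeta\|^{1-d}}{\hat L(\|\zeta\|)^2}.$$
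For $\|\zeta\|\ge1$, sum (5) over cubes, using $W\lesssim\|\zeta\|^{1-d-2\gamma_1}$. For $\|\zeta\|\le1$, expand each $E_j$ in its Taylor series. Only monomials $\zeta^k$ with $|k|>r$ occur, and they satisfy $|\zeta^k|^2W\lesssim1$. Apply (5) with $\mu_j=\delta_{\bar x_j}$ to each term, and use $\sum_kD^{|k|}/k!<\infty$.

(3) If $\lambda$ is a sufficiently fine mollification of $\lambda_j$, then $\langle\mathrm L_{\rm R}f,\eta_\lambda\rangle=\int f\lambda=0$. By dominated convergence, $\eta_\lambda\to\eta_j$ uniformly and in $L_2$. ∎

Let $n_*$ exceed by one the dimension of the space of polynomials of degree at most $r$. Any $n_*$ points support a nonzero measure $\lambda=\sum a_m\delta_{x_m}$ that annihilates these polynomials. Normalize it so that a coefficient of largest modulus equals $1$, and take the corresponding point as the centre. If the points have bounded diameter, $\lambda$ is a probe, which we call a *stencil*.

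We attach two families of functions to a stencil $\lambda_j=\sum a_m\delta_{x_m}$.

**Analysis functions.** Let $\vartheta_j$ be the translate to $\bar x_j$ of a fixed smooth probability density supported in $\|x\|\le\frac12$. For $1\le i,k\le d$, set
$$\lambda_j^{ik}(f)=\int\vartheta_j(b)\sum_ma_m(x_m-b)_i\int_0^1\partial_kf\big(b+s(x_m-b)\big)\,ds\,db.$$
These are probes. Indeed, if $f$ is a polynomial of degree at most $r$, so is the factor multiplying $a_m$, as a function of $x_m$. Integration by parts in $b$ gives
$$|\hat\lambda_j^{ik}(\zeta)|\lesssim\|\zeta\|\int_0^1\big(1+(1-s)\|\zeta\|\big)^{-2}ds\le1.$$
Write $\eta_j^{ik}$ for the associated functions on $Z$. Since $\sum a_m=0$, we have $\sum_i\lambda_j^{ii}=\lambda_j$. Also, $\hat\lambda_j^{ik}(\zeta)$ depends on $k$ only through a factor $\zeta_k$. Therefore
$$\sum_i\eta_j^{ii}=\eta_j,\qquad\eta_j^{ik}(z)=\xi_k\,h_j^i(z),\qquad|h_j^i|\lesssim u_j.\tag{6}$$

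**Synthesis functions.** Fix a radial $G\in C_c^\infty$, supported in $\|x\|<\beta$, with Hessian $I/(d-1)$ at the origin. Put $G_j=G(\cdot-\bar x_j)$ and
$$g_j^{ik}=\delta_{ik}\Delta G_j-\partial_i\partial_kG_j.$$
Then $g_j^{ik}(\bar x_j)=\delta_{ik}$. This step requires $d\ge2$. By (3),
$$\phi_j^{ik}:=\mathrm L_{\rm R}g_j^{ik}=(\delta_{ik}-\xi_i\xi_k)\psi_j,\qquad\psi_j=\mathrm L_{\rm R}\Delta G_j.$$

Let $\mathrm D$ range over the products of at most $d$ of the vector fields $\partial_t$ and $N^{-1}(\xi_i\partial_{\xi_k}-\xi_k\partial_{\xi_i})$, including the empty product. We have $\psi_j(z)=\psi(t-\xi\cdot\bar x_j)$ for a fixed function $\psi$. Since $\hat L$ grows at most polynomially, two integrations by parts in (3) show that every derivative of $\psi$ is $O((1+|t|)^{-2})$. As $\|\bar x_j\|\le N$,
$$|\mathrm D\psi_j|\lesssim u_j.\tag{7}$$

**The test kernel.** Define
$$B_j(z',z)=\sum_{i,k}\phi_j^{ik}(z')\,\eta_j^{ik}(z)=\psi_j(z')\;h_j(z)\cdot\big(\xi-(\xi\cdot\xi')\xi'\big).$$
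The last vector has length $\sigma=\sqrt{1-(\xi\cdot\xi')^2}$, which vanishes for parallel hyperplanes. Any derivative of that vector is $O(1/N)$. With $\mathrm D$ acting on $z'$, we obtain
$$|\mathrm DB_j(z',z)|\lesssim(\sigma+1/N)\,u_j(z')\,u_j(z).\tag{8}$$

Now let $T$ be a linear scheme. Let $K\le\|T\|_p$ be its norm when the cost of $Ty$ is measured on $\Omega$, and assume $K<\infty$. Let $\mathcal E$ be the span of finitely many families $(\eta_j^{ik})$ whose probes are supported in $\Omega$. Define a linear form on $L_p\otimes\mathcal E$ by
$$\tau(\phi\otimes\eta)=\langle\mathrm L_{\rm R}T(f_\phi|_X),\eta\rangle.$$
By Lemma 1(3), $|\langle\mathrm L_{\rm R}Ty,\eta\rangle|\le K\|y\|_{X,p}\|\eta\|_q$ for $\eta\in\mathcal E$. Thus polynomial labels contribute nothing, and
$$|\tau(\phi\otimes\eta)|\le K\|\phi\|_p\|\eta\|_q.\tag{9}$$

**Lemma 2 (Trace identity).** If the stencil $\lambda_j$ is supported in $X$ and its centre is isolated, then $\tau(B_j)=1$. If its centre is at distance at least $\beta$ from $X$, then $\tau(B_j)=0$.

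*Proof.* In the first case, $g_j^{ik}|_X=\delta_{ik}\mathbf 1_j$, where $\mathbf 1_j$ is the indicator of $\bar x_j$. By (6) and (2),
$$\tau(B_j)=\sum_i\langle\mathrm L_{\rm R}T\mathbf 1_j,\eta_j^{ii}\rangle=\lambda_j(T\mathbf 1_j)=1.$$
In the second case, every $g_j^{ik}$ vanishes on $X$. ∎

### 4.2 Well-Spread Designs

For a linear combination $B$ of the $B_j$, put
$$\|B\|_*=N^{(d-1)/q}\sum_{\mathrm D}\int_Z\|\mathrm DB(z',\cdot)\|_q\,dz'.$$

**Lemma 3.** We have $|\tau(B)|\lesssim K\|B\|_*$.

*Proof.* Apply (9) to functions $\phi$. By duality, there is a linear map $\mathrm Q$ from $\mathcal E$ into the Lebesgue space $L_q(Z)$, of norm at most $K$, such that
$$\tau(B)=\int_Z\mathrm Q\{B(z',\cdot)\}(z')\,dz'.$$
Use a smooth partition of unity in $z'$, subordinate to boundedly overlapping cells of size $1$ in $t'$ and $1/N$ in $\xi'$. In rescaled coordinates, each piece is an $\mathcal E$-valued function $F$ supported in $(0,1)^d$. Hence
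$$F(s)=\int\mathbf 1_{\{s'\le s\}}\,\partial_1\cdots\partial_dF(s')\,ds',$$
where the inequality is coordinatewise. A cell has measure $\asymp N^{1-d}$. By Fubini's theorem and Hölder's inequality, the piece contributes at most a constant times
$$KN^{-(d-1)/p}\int\|\partial_1\cdots\partial_dF(s')\|_q\,ds'.$$
Now $ds'\asymp N^{d-1}dz'$, and $\partial_1\cdots\partial_dF$ is a combination of the $\mathrm DB$ with bounded coefficients. Sum over the cells. ∎

**Lemma 4.** We have $u_j\lesssim v$ and $\sum_ju_j\lesssim N^{d-1}v$. Moreover,
$$(\sigma+1/N)\sum_ju_j(z')u_j(z)\lesssim N^{d-2}v(z')v(z).$$

*Proof.* If $|t|,|t'|\le2N$, then $v\asymp1$. By separation, the sums are bounded by the corresponding integrals over $\|x\|\le N+1$. One envelope integrates to $O(N^{d-1})$, and so does a product of two. The product also integrates to $O(N^{d-2}/\sigma)$, because $x\mapsto(\xi\cdot x,\xi'\cdot x)$ has Jacobian $\sigma$ on the plane spanned by $\xi$ and $\xi'$.

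If $|t|>2N$, then $u_j(z)\lesssim N^{-2}v(z)$, and there are $O(N^d)$ centres. This gives the first two bounds, and the third then follows from the second. The case $|t'|>2N$ is symmetric. ∎

**Proposition 4.** Suppose that a set $X$, finite or not, supports $J$ stencils with distinct isolated centres in a ball of radius $N\ge2$. Then every linear scheme on $X$ satisfies $K\gtrsim JN^{2\theta-d}$.

*Proof.* Let $B=\sum_jB_j$, so that $\tau(B)=J$. By (8) and Lemma 4,
$$\|\mathrm DB(z',\cdot)\|_\infty\lesssim N^{d-2}v(z').$$
By (7), Lemma 1(2), and Lemma 4,
$$\|\mathrm DB(z',\cdot)\|_2\lesssim\Big(\sum_ju_j(z')^2\Big)^{1/2}\lesssim N^{(d-1)/2}v(z').$$
Now use $\|\cdot\|_q\le\|\cdot\|_2^{2/q}\|\cdot\|_\infty^{1-2/q}$ and $\int v\lesssim N$. This gives
$$\|B\|_*\lesssim N^{(d-1)/q}\cdot N\cdot N^{(d-1)/q+(d-2)(1-2/q)}=N^{d-2\theta}.$$
Lemma 3 completes the proof. ∎

*Proof of Theorem 1, Item 2.* Cover the ball by at most $(4N/\ell)^d$ disjoint cubes of side $\ell$, where the constant $\ell$ satisfies $n_*(4/\ell)^d\le\beta/2$. Within each cube, group the isolated sites of the ball into disjoint sets of $n_*$ points. At most $\beta M/2$ of them are left over. We obtain $J\ge\beta M/(2n_*)$ disjoint stencils, and Proposition 4 gives $K\gtrsim N^{2\theta}$. ∎

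### 4.3 Random Designs

When $d\ge3$, two transverse hyperplanes pass near about $N^{d-2}$ common centres. For random sites, symmetrization produces square-root cancellation among them.

*Proof of Theorem 1, Item 3.* We may assume that the cube in the hypothesis contains the origin and has diameter at most $1$. Its dilate by $N$ contains $\asymp M$ disjoint unit cubes, each of probability $\asymp1/M$. Each holds exactly $n_*$ sites with probability bounded away from zero. By the bounded-differences inequality, $\gtrsim M$ of them do so, except with probability $e^{-cM}$.

In each such cube, draw an independent *ghost* cluster of $n_*$ points from the same conditional law. Call the cube *good* if its $2n_*$ points are at distance at least $\beta$ from one another and from its boundary. For a small fixed $\beta$, this has conditional probability at least $\frac12$, independently over the cubes. Thus there are $J\gtrsim M$ good cubes, again except with probability $e^{-cM}$.

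Condition on the good cubes, on the unordered pair of clusters in each, and on all the remaining sites. Choose a stencil on every cluster. Denote the two kernels of the $j$th good cube by $B_j^+$ and $B_j^-$. By exchangeability, the signs $\epsilon_j$ that indicate which cluster belongs to $X$ are independent and uniform. All the probes are supported in $\Omega$. For $b\in\mathbb R^J$, put
$$B_b=\sum_jb_j(B_j^+-B_j^-).$$
Lemma 2 gives $\tau(B_\epsilon)=J$ for every scheme on $X$. By Lemma 3,
$$K\gtrsim M/\|B_\epsilon\|_*.\tag{10}$$

*Expectation.* By (8) and Lemma 4,
$$\Big(\sum_j|\mathrm D(B_j^+-B_j^-)(z',z)|^2\Big)^{1/2}\lesssim N^{(d-2)/2}v(z')v(z).\tag{11}$$
For $q<\infty$, Khintchine's inequality and $\|v\|_q\lesssim N^{1/q}$ yield
$$\mathbb E\|B_\epsilon\|_*\lesssim N^{(d-1)/q}\cdot N\cdot\sqrt q\,N^{(d-2)/2+1/q}=\sqrt q\,M^{1-\theta}.$$

For $q=\infty$, fix $z'$. Where $|t|\ge N^d$, (8) and Lemma 4 give $|\mathrm DB_\epsilon|\lesssim v(z')$. Where $|t|\le N^d$, the Hölder bound of Lemma 1 reduces the supremum to a net of $N^{O(1)}$ points, with error $O(v(z'))$. The subgaussian maximal inequality and (11) then give
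$$\mathbb E\|B_\epsilon\|_*\lesssim\sqrt{M\log M}.$$

*Concentration.* The two centres in a cube have comparable envelopes, both denoted by $u_j$. By Cauchy–Schwarz and Lemma 4,
$$|\mathrm DB_b(z',z)|\lesssim\Big(\sum_jb_j^2u_j(z')\Big)^{1/2}N^{(d-2)/2}\,v(z')^{1/2}\,v(z).$$
Take the $L_q$ norm in $z$ and apply Cauchy–Schwarz in $z'$. The result is
$$\|B_b\|_*\lesssim N^{-1/2}M^{1-\theta}\|b\|_2.$$
A convex $\ell$-Lipschitz function of independent signs exceeds its mean by $s$ with probability at most $e^{-s^2/(8\ell^2)}$ [2, Theorem 6.10]. Hence $\|B_\epsilon\|_*\le\mathbb E\|B_\epsilon\|_*+M^{1-\theta}$, except with probability $e^{-cN}$. Insert this into (10). ∎

The good cubes also show that such samples are $\beta$-spread with high probability. For $d=2$, Item 2 therefore removes the logarithm.

### 4.4 Cartesian Grids

*Proof of the grid bound in Theorem 1.* Rescale the grid to $X=[0,1]^d\cap n^{-1}\mathbb Z^d$. Let $s$ be as in (4), and put
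$$\|g\|_{A^\alpha}=\int(1+\|\zeta\|)^\alpha|\hat g(\zeta)|\,d\zeta,\qquad e_\zeta(x)=e^{i\zeta\cdot x}.$$
We build the scheme from three operators.

*Cutoff.* Fix $\chi\in C_c^\infty$ equal to $1$ on the cube. Then
$$\|\mathrm L_{\rm R}(\chi g)\|_2\lesssim\|g\|_{H^s},\qquad\|\mathrm L_{\rm R}(\chi g)\|_1\lesssim\|g\|_{A^\gamma}.\tag{12}$$
The first bound follows from (4). For the second, use (3) and $\|F\|_{L_1(\mathbb R)}\lesssim\|\hat F\|_{H^1(\mathbb R)}$ to get
$$\|\mathrm L_{\rm R}(\chi e_\zeta)(\cdot,\xi)\|_{L_1(\mathbb R)}\lesssim(1+\|\zeta\|)^{d-1+\gamma}\big(1+\operatorname{dist}(\zeta,\mathbb R\xi)\big)^{-d}.$$
The integral over $\xi$ is $O((1+\|\zeta\|)^\gamma)$, and (12) follows by superposition.

*Extension.* Fix an integer $R>s+1$, and choose $c_1,\dots,c_R$ with $\sum_lc_l(-l)^k=1$ for $0\le k<R$. Extend a function $g$ on $[0,1]$ to the left by $\sum_lc_lg(-lx)$, and symmetrically to the right. Multiply by a smooth cutoff that equals $1$ on $[0,1]$ and is supported in $(-1/R,1+1/R)$. Let $E$ be the $d$-fold tensor power of this classical reflection operator. It is bounded on Sobolev spaces of order between $0$ and $R$. The values of $Eg$ on $n^{-1}\mathbb Z^d$ depend only on $g|_X$.

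*Sampling.* Let $S$ be sinc interpolation from $n^{-1}\mathbb Z^d$. It moves each frequency to its alias of least modulus, so it is a contraction on $A^\gamma$. Since $s>d/2$, Cauchy–Schwarz shows that it is uniformly bounded on $H^s$.

We claim that
$$\|SEe_\zeta\|_{A^\gamma}\lesssim(\log n)^d\min(1+\|\zeta\|,n)^\gamma.\tag{13}$$
Only the samples of $e_\zeta$ matter, so we may assume $\|\zeta\|_\infty\le\pi n$. In one variable, $Ee_\omega$ is a sum of $O(1)$ terms. Each is a fixed compactly supported function of bounded variation, multiplied by a unimodular constant and an exponential of frequency $\omega'=O(|\omega|)$. The sum is $C^{R-1}$, and its $R$th derivative has the same structure with coefficients $O(k^R)$, where $k=2+|\omega|$. Hence
$$|\widehat{Ee_\omega}(\varpi)|\lesssim\min\big(1,(k/|\varpi|)^R\big)\sum_{\omega'}(1+|\varpi-\omega'|)^{-1}.$$
It follows that $\|Ee_\omega\|_{A^\alpha}\lesssim k^\alpha\log k$ for $\alpha\in\{0,\gamma\}$. Taking tensor products proves (13).

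Let $\Pi y\in\mathcal P$ be the least-squares fit to $y$. Its coefficients are $O(\|y\|_\infty)$. For $y=f|_X$, define
$$Ty=\Pi y+\chi\,SE(f-\Pi y).$$
This is a linear scheme that reproduces $\mathcal P$. We must bound $w\mapsto\mathrm L_{\rm R}T(f_w|_X)$ on $L_p$.

Using (1), split $f_w=f^{\rm lo}+f^{\rm hi}$, where
$$f^{\rm hi}=\frac1{2\pi}\iint\hat w(\omega,\xi)\,\frac{1-\hat\kappa(\omega)}{|\omega|^\gamma}\,e_{\omega\xi}\,d\omega\,d\xi.$$
On the cube, every derivative of $f^{\rm lo}$ is $O(\|w\|_p)$, because every $x$-derivative of the Taylor remainder in (1) is $O(|\omega|^{n_0+1})$ for $|\omega|\le1$. The same bound holds for $\Pi y$. Since $H^R\subset H^s\cap A^\gamma$, these two terms contribute $O(\|w\|_p)$ for $p=1,2$.

For $p=2$, polar coordinates give $\|f^{\rm hi}\|_{H^s}\lesssim\|w\|_2$, so the operator has norm $O(1)$. For $p=1$, we have $\int|\hat w(\omega,\xi)|\,d\xi\le\|w\|_1$. By (12) and (13), the norm is at most a constant times
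$$(\log n)^d\int_{1/2}^\infty\omega^{-\gamma}\min(1+\omega,n)^\gamma\,d\omega\lesssim n(\log n)^d.$$
The Riesz–Thorin theorem gives $\|T\|_p\lesssim\big(n(\log n)^d\big)^{2\theta}$. ∎

### 4.5 Remaining Proofs

*Proof of Theorem 2.* Take the $J\asymp M$ disjoint stencils of Section 4.2. Let $a\perp\mathcal P|_X$, and write $a(j)$ for its entry at $\bar x_j$. By (2), $\langle\phi_j^{ik},\eta_a\rangle=\delta_{ik}a(j)$. Summing the diagonal terms gives $\langle\psi_j,\eta_a\rangle=\frac d{d-1}a(j)$. Therefore
$$\frac d{d-1}\sum_ja(j)^2=\sum_{j,i,k}\langle\phi_j^{ik},\eta_a\rangle\langle\xi_i\xi_k\psi_j,\eta_a\rangle=\iint\sigma^2\sum_j\psi_j(z')\psi_j(z)\,\eta_a(z')\eta_a(z)\,dz'dz.$$
Lemma 4 yields
$$\Big(\sum_ja(j)^2\Big)^{1/2}\lesssim N^{(d-2)/2}\int_Z|\eta_a|\,v.\tag{14}$$

The rows $a$ of $A$ are orthogonal to $\mathcal P|_X$. Testing the hypothesis on a single neuron gives $\sum_a|\eta_a(z)|\le1$ for every $z$. Let $y=\sum_j\epsilon_j\mathbf 1_j$ with independent uniform signs. Summing (14) over the rows, we get
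$$\mathbb E\|Ay\|_{\ell_1}\lesssim N^{(d-2)/2}\int_Zv\lesssim N^{d/2}.$$

On the other hand, $\lambda_j(y)=\epsilon_j$, so (2) gives $J\le\|y\|_{X,1}\|\sum_j\epsilon_j\eta_j\|_\infty$. Since $\sum_j\eta_j^2\lesssim N^{d-1}$, the net argument of Section 4.3 shows that
$$\mathbb E\Big\|\sum_j\epsilon_j\eta_j\Big\|_\infty\lesssim N^{(d-1)/2}\sqrt{\log M}.$$
By Jensen's inequality, $\mathbb E\|y\|_{X,1}\gtrsim N^{(d+1)/2}/\sqrt{\log M}$. Comparing the two expectations gives $K\gtrsim\sqrt{N/\log M}$. ∎

*Proof of Proposition 3.* (1) The proof of Lemma 1 uses only the relaxed condition. The factor $i\operatorname{sign}\omega$ affects none of the estimates, since the symbols that we differentiate vanish to second order at $0$. The profile grows at most exponentially, so (3) holds for polynomials times Gaussians. In particular, all labels can be interpolated, and Item 1 follows as before.

For Item 2, we need only replace $G_j$ by a function that satisfies (7) and has Hessian $I/(d-1)$ at $\bar x_j$ and $0$ at the other sites. We seek it in the form
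$$G_j=\sum_m\Gamma_{H_m}(\cdot-x_m),\qquad\Gamma_H(x)=\tfrac12\,x^{\mathsf T}Hx\;e^{-\|x\|^2/\varepsilon^2},$$
with symmetric matrices $H_m$. We have $\nabla^2\Gamma_H(0)=H$ and $\|\nabla^2\Gamma_H(x)\|\lesssim\|H\|e^{-\|x\|^2/(2\varepsilon^2)}$, uniformly in $\varepsilon$. Equip the families $(H_m)$ with the norm $\max_me^{\|x_m-\bar x_j\|}\|H_m\|$. For a small fixed $\varepsilon=\varepsilon(\beta,d)$, the map from $(H_m)$ to the Hessians at the sites is within $\frac12$ of the identity. There is thus a solution with $\|H_m\|\lesssim e^{-\|x_m-\bar x_j\|}$. Then
$$|\mathrm D\psi_j(z)|\lesssim\sum_me^{-\|x_m-\bar x_j\|}(1+|t-\xi\cdot x_m|)^{-2}\lesssim u_j(z),$$
and Section 4.2 applies unchanged.

(2) For $\mathrm L=-\Delta$, the symbol (1) is smooth with integrable derivatives. Hence $\nu_x\in L_q$ for every $q$, and the definitions, Proposition 1, and Lewis's upper bound extend to $p>2$.

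For the lower bound, take $K=\|T\|_p$, so that (9) holds for all $\eta\in L_q$. Replace the analysis functions by $\eta_j^{ik}=\xi_i\xi_k\eta_j$. They satisfy (6), so Lemma 2 remains valid. They are Lipschitz and vanish for $|t-\xi\cdot\bar x_j|>D$. Thus (8) holds for $\mathrm D$ of order at most one acting on $z$.

Repeat the proof of Lemma 3 with the two variables exchanged, using the planar formula
$$F(s)=\frac1{2\pi}\int\frac{s-s'}{\|s-s'\|^2}\cdot\nabla F(s')\,ds'.$$
Its kernel is locally in $L_q$ because $q<2$. For $B=\sum_jB_j$, we obtain
$$J\lesssim KN^{1/p}\sum_{\mathrm D}\int_Z\|\mathrm DB(\cdot,z)\|_p\,dz.$$
Lemma 4 gives $\|\mathrm DB(\cdot,z)\|_\infty\lesssim v(z)$. By (4) and the bounded overlap of the bumps, $\|\mathrm DB(\cdot,z)\|_2\lesssim N^{1/2}v(z)$. Hence $N^2\lesssim KN^{1+2/p}$, that is, $K\gtrsim M^{1/2-1/p}$. ∎
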